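\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\uf}{\underline{f}}

\begin{document}

\begin{frontmatter}

\title{Normality of Quadratic Estimators Given Data-Dependent Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how finely a sample can be binned, with bins that are chosen while looking at the sample, before a quadratic U-statistic loses its conditional standard normal limit. The kernels have bounded operator norms and square $L_2$-norms $k_n\gg n$. Under Lindeberg conditions the conditional law is asymptotically normal for every binning, and only its mean and variance can change. They do not change if the effective number of bins is $o(n\log(k_n/n))$. This threshold is sharp for wavelet, Fourier and convolution kernels, whereas for bins fixed in advance the threshold is $k_n$. For estimators of the integral of a square density we also find the exact fraction of the variance that can be explained at the threshold. Applications concern inference after selection and adaptively grown partition trees.
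\end{abstract}

\end{frontmatter}

\section{Introduction}

Given a random sample $Z_r=(X_r,Y_r)$, $r=1,\ldots,n$, in a product space $\Z=\X\times\RR$, and a symmetric kernel $K_n$ on $\X\times\X$, form the quadratic estimator and its standardization
\begin{equation}\label{EqU}
U_n=\frac1{n(n-1)}\sum_{r\ne s}K_n(X_r,X_s)Y_rY_s,\qquad
W_n=\frac{U_n-\E U_n}{\sigma(U_n)}.
\end{equation}
Typically $K_n$ is the kernel of a projection whose dimension is of an order $k_n$ between $n$ and $n^2$. Such statistics yield rate-optimal estimators of quadratic and related functionals of rough functions \cite{Laurent,HOIF}. Robins, Li, Tchetgen Tchetgen and van der Vaart \cite{RLTV} proved that $W_n$ is asymptotically standard normal even conditionally on the bins that contain $X_1,\ldots,X_n$, for suitable fixed partitions of $\X$ in $O(n)$ bins. They suggested that one sample might therefore be used for several purposes.

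A statistician who explores a sample does not fix the bins beforehand. Crowded bins are subdivided, and the same observation is revisited in the light of what has been learned about the others. In this paper we ask how far this can go before the conditional central limit theorem fails. We allow any sequence of questions about single observations, each chosen on the basis of all earlier answers. We measure the outcome by its \emph{resolution}, the mean reciprocal probability of the bin in which an observation ends up. For a fixed partition this is the number of bins.

The answer has three parts. First, normality itself never fails: however much is revealed, the conditional law of $W_n$ is asymptotically a (possibly degenerate) normal law. The only issue is the fraction of the variance that the answers explain. Second, this fraction tends to zero if the resolution is of smaller order than
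\[
n\log(k_n/n),
\]
and for the usual kernels this order cannot be improved. For fixed bins, and for a single pass through the data, the threshold is the much larger number $k_n$. Third, the transition can be computed. For instance, for the Haar, Fourier and convolution estimators of $\int g^2$ at the uniform density $g$, the largest fraction that can be explained at resolution $\theta n\log(k_n/n)$ tends to $\theta\wedge1$. The scheme that attains this value uses randomized answers.

The Haar kernel with $Y_r\equiv1$ explains the logarithm. Here $U_n$ counts the pairs that share a dyadic interval of length $1/k_n$. We can find these by halving only the intervals that still contain two or more points. At length $2^{-i}<1/n$ a fraction of about $n2^{-i}$ of the sample is still being followed, and each of these observations contributes $2^i$. Thus every scale between $1/n$ and $1/k_n$ adds about $n$ to the resolution. The main work is to show that no scheme can skip these scales, also for kernels that have no geometric structure.

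Unconditional normality of degenerate $U$-statistics with varying kernels is classical \cite{Hall,deJong,BG}; see \cite{DP} for quantitative versions. The closest conditional result is Theorem~2.1 of \cite{RLTV}. Our results contain it, and dispense with its assumption that the kernel concentrates on the diagonal of the partition. More recent work separates the uses of the data by sample splitting \cite{McClean}, or reuses the sample for a Gram matrix of dimension $k_n\ll n$ \cite{Liu}. Our schemes are the blackboard protocols of communication complexity, and the conditional independence that we exploit is their rectangle property \cite{KN}. The Fisher information in such protocols, which is the explained variance of a linear statistic, is bounded in \cite{BHO}. Goodness-of-fit testing, a quadratic problem, is treated in \cite{ACLST} for protocols that visit every observation once, and Proposition~\ref{PropOnePass} is a simple relative of the bounds found there.

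Several of our tools have precedents. That a bilinear form keeps its spread on large rectangles is the idea behind the two-party lower bounds in \cite{CR,Vidick}. Our logarithm is akin to that in Hansel's lemma \cite{Hansel}, by which complete bipartite graphs that cover the complete graph on $N$ points have at least $N\log_2N$ vertices in total. We obtain it from a martingale inequality, proved by the method of separately convex functions \cite{Burkholder,AH}; a similar method gives sharp constants for communication problems in \cite{BGPW}. The normal approximation is a form of Stein's method in the spirit of \cite{Chatterjee}.

Section~\ref{SecMain} contains the main results and Section~\ref{SecAppl} their statistical consequences. Section~\ref{SecKernels} shows that the standard kernels satisfy our conditions. The proofs follow, in the same order, in Sections~\ref{SecProofs} and~\ref{SecProofsAppl} and an appendix.

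We write $a\lesssim b$ for inequality up to a constant that does not depend on $n$, and $a_n\ll b_n$ if $a_n/b_n\to0$. Logarithms without a base are natural. The law of $Z_1$ is $P$, the law of $X_1$ is $G$, and $\mu_2(x)=\E(Y_1^2\mid X_1=x)$. The norm of $L_2(P)$ is $\|\cdot\|_P$. A kernel $H$ also denotes the operator $Hf(z)=\int H(z,z')f(z')\,dP(z')$, with operator norm $\|H\|$. Integrals of functions on $\Z$ or $\Z\times\Z$ are relative to $P$ or $P\times P$, unless indicated otherwise.

\section{Main results}\label{SecMain}

Set $H_n(z,z')=K_n(x,x')yy'$. This product form plays no role in the present section, where $H_n$ may be any symmetric, square-integrable kernel. Throughout the paper we assume that
\begin{equation}\label{EqStanding}
\sup_n\|H_n\|<\infty,\qquad k_n:=\iint H_n^2\gg n,
\end{equation}
and we abbreviate $L_n=\log(k_n/n)$. By the Cauchy--Schwarz inequality, $\|H_n\|$ is at most $\|\mu_2\|_\infty$ times the norm of $K_n$ as an operator on $L_2(G)$. Under (\ref{EqStanding}) we have $\var U_n\sim2k_n/n^2$. The way this variance is spread over $\Z$ is described by the probability measure $\pi_n$ and its marginal density $w_n$, given by
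\[
d\pi_n=\frac{H_n^2}{k_n}\,d(P\times P),\qquad w_n(z)=\frac1{k_n}\int H_n^2(z,z')\,dP(z').
\]
For normality we use the Lindeberg conditions that, for every $\e>0$,
\begin{equation}\label{EqLindeberg}
\pi_n\bigl(H_n^2>\e n^2k_n\bigr)\to0,\qquad \int w_n1\{w_n>\e n\}\to0.
\end{equation}

A \emph{binning scheme} proceeds in steps. At each step it uses the earlier answers to decide whether to stop, and if not, to choose an index $r$ and finitely many measurable functions $\kappa_i:\Z\to[0,1]$ with sum one. It then receives the answer $i$ with probability $\kappa_i(Z_r)$. The scheme is \emph{nonrandomized} if all $\kappa_i$ are indicator functions. An example is a \emph{partition tree}, which starts from the single bin $\Z$, and repeatedly cuts a bin in two measurable parts and asks every observation in this bin for its part.

Let $T_n$ be the record of all answers. Its probability given the sample is a product of functions of the single observations. Hence given $T_n$ the observations are independent, with certain densities $f_1,\ldots,f_n$ relative to $P$. The \emph{resolution} of the scheme and the \emph{explained fraction} of the variance are
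\[
M(T_n)=\frac1n\sum_{r=1}^n\E\int f_r^2,\qquad
\rho(T_n)=\frac{\var\E(U_n\mid T_n)}{\var U_n}.
\]
A nonrandomized scheme confines $Z_r$ to a random bin $A_r$, and then $\int f_r^2=1/P(A_r)$. We take the number of steps bounded for every $n$. The upper bounds below extend to schemes that stop almost surely, since truncation after $t$ steps does not increase $M$, and changes $\rho$ arbitrarily little if $t$ is large.

We say that the \emph{conditional central limit theorem} holds for $T_n$ if the bounded Lipschitz distance from the conditional law of $W_n$ given $T_n$ to $N(0,1)$ is $o_P(1)$.

\begin{theorem}\label{ThmNormal}
Assume (\ref{EqLindeberg}). Let $T_n$ be any random elements such that the conditional law of $(Z_1,\ldots,Z_n)$ given $T_n$ is a product measure. Then the conditional law of $W_n$ given $T_n$ is at bounded Lipschitz distance $o_P(1)$ from $N\bigl(\E(W_n\mid T_n),\var(W_n\mid T_n)\bigr)$. The conditional central limit theorem holds if and only if $\rho(T_n)\to0$.
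\end{theorem}

It remains to study $\rho(T_n)$. A scheme makes \emph{one pass} if it questions the observations in the order $Z_1,Z_2,\ldots$, without ever going back. This includes fixed partitions.

\begin{proposition}\label{PropOnePass}
For one-pass schemes $\rho(T_n)\le2\|H_n\|^2M(T_n)/k_n+o(1)$.
\end{proposition}

Thus one pass at resolution $o(k_n)$ does no harm. The order is sharp, as the Haar estimator with $Y_r\equiv1$ is a function of the counts in $O(k_n)$ fixed bins. The central result of the paper concerns unrestricted schemes.

\begin{theorem}\label{ThmUpper}
For any schemes with $\limsup M(T_n)/(nL_n)\le\theta<\infty$ and any $\lambda>0$,
\begin{equation}\label{EqUpper}
\rho(T_n)\le\lambda\theta+\iint\Bigl(1-\frac{\lambda}{w_n(z)\vee w_n(z')}\Bigr)_+d\pi_n(z,z')+o(1).
\end{equation}
The double integral is at most $2\int(w_n-\lambda)_+$. In particular, if the functions $w_n$ are uniformly integrable and $M(T_n)\ll n\log(k_n/n)$, then $\rho(T_n)\to0$.
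\end{theorem}

For the converse we need that the kernel lives at scale $1/k_n$. Call the kernels \emph{local} if for every $\e>0$ there is a number $J$ with the following property. For all large $n$ the space $\Z$ can be partitioned in $N$ \emph{blocks} of equal probability, where $k_n/J\le N\le Jk_n$, and every block in at most $J$ \emph{cells}, in such a way that
\begin{equation}\label{EqLocal}
\iint(H_n-\tilde H_n)^2\le\e k_n,\qquad |\tilde H_n|\le Jk_n,
\end{equation}
for a symmetric kernel $\tilde H_n$ that is constant on products of cells and vanishes if its arguments are in different blocks. Wavelet, Fourier and convolution kernels are local (see Section~\ref{SecKernels}).

Let $\rho_n^*(\theta)$ be the supremum of $\rho(T_n)$ over all schemes with $M(T_n)\le\theta nL_n$.

\begin{theorem}\label{ThmLower}
For local kernels $\liminf\rho_n^*(\theta)\ge\theta\wedge1$, for every $\theta>0$. If the supremum is restricted to partition trees, then the limit inferior is at least $(\theta\log2)\wedge1$.
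\end{theorem}

\begin{corollary}\label{CorThreshold}
Let the kernels be local, with $k_n\ll n^2$, and let $M_n\ge1$. The conditional central limit theorem holds for all sequences of schemes with $M(T_n)\le M_n$ if and only if $M_n\ll n\log(k_n/n)$. If moreover $w_n\to1$ in $L_1(P)$, then $\rho_n^*(\theta)\to\theta\wedge1$ for every $\theta>0$.
\end{corollary}

The corollary follows by combining the three theorems (with $\lambda=1$ for the last assertion) and part (i) of the next lemma. Its first assertion is also true within the class of partition trees. We do not determine the exact constant within this class or within the class of nonrandomized schemes. Part (ii) of the lemma shows that Theorem~\ref{ThmNormal} and Proposition~\ref{PropOnePass} imply the main theorem of \cite{RLTV}.

\begin{lemma}\label{LemConditions}
(i) For local kernels the functions $w_n$ are uniformly integrable, and (\ref{EqLindeberg}) holds if $k_n\ll n^2$. (ii) The conditions of Theorem~2.1 in \cite{RLTV} imply (\ref{EqLindeberg}).
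\end{lemma}

\begin{proof}
(i) Since $\int\tilde H_n^2(z,\cdot)\le J^3k_n$, we have $\int(w_n-2J^3)_+\le2\e$. This gives uniform integrability, and hence the second part of (\ref{EqLindeberg}). If $k_n\ll n^2$ and $\delta>0$, then eventually $|\tilde H_n|\le|H_n|/2$ on the set $\{H_n^2>\delta n^2k_n\}$, which therefore has $\pi_n$-measure at most $4\e$.

(ii) Let $H_n'$ be the restriction of $H_n$ to pairs in the same bin of the partition used in \cite{RLTV}, and let $p_n$ be the largest probability of a bin. The conditions of that paper include that $p_n\gtrsim1/n$ and, for some $q>2$,
\[
\iint(H_n-H_n')^2\ll k_n,\qquad (p_n/n)^{q/2-1}\iint|H_n'|^q\ll k_n^{q/2}.
\]
By the first relation it suffices to verify (\ref{EqLindeberg}) for $H_n'$ and the corresponding function $w_n'$. The second gives $\iint|H_n'|^q\ll n^{q-2}k_n^{q/2}$ and, by H\"older's inequality, $\int(w_n')^{q/2}\ll n^{q/2-1}$. Now apply Markov's inequality.
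\end{proof}

\section{Statistical applications}\label{SecAppl}

In the first two subsections we assume (\ref{EqLindeberg}) and uniform integrability of the $w_n$.

\subsection{Confidence intervals after selection}

If $\rho(T_n)\to0$, then the normal confidence interval for $\E U_n$ keeps its asymptotic level conditionally on everything that was computed from $T_n$. The record can therefore be used to decide which of finitely many functionals or kernels to report, while the interval is still based on all observations. An easy way to control the resolution is to count questions.

\begin{corollary}\label{CorBits}
If every observation is asked at most $\ell_n$ questions, each with two possible answers, then $M(T_n)\le2^{\ell_n}$. Hence the conditional central limit theorem holds if $\ell_n\le\log_2n+O(1)$.
\end{corollary}

The questions may involve the responses. For instance, an iterative algorithm may read the signs of all current residuals in each of $\log_2n$ sweeps through the data. We make no claim for kernels that depend on $T_n$ in an arbitrary way.

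\subsection{Partition trees}

In a partition tree the choice of the bin to be cut, the cut itself and the decision to stop may depend on all earlier answers, though not on other features of the data. Either of two simple restrictions guarantees the conditional central limit theorem.

\begin{corollary}\label{CorTrees}
The conditional central limit theorem holds for partition trees in each of the following cases.
\begin{itemize}
\item[(i)] The number of leaves is at most $\ell_n\ll n$.
\item[(ii)] The measure $G$ has a density on $[0,1]^d$ that lies between two positive constants, and the bins are rectangles in $[0,1]^d$ with sides parallel to the axes. A bin is cut only if it contains at least $3\vee(d+1)$ observations, and both parts keep at least a fixed fraction of its volume. Finally, $d=1$ or $L_n\gtrsim\log n$.
\end{itemize}
\end{corollary}

For the Haar kernel on $[0,1]$ with $Y_r\equiv1$, the tree described in the introduction has $O_P(n)$ leaves and determines $U_n$. Thus the order in (i) is sharp. Moreover, one may halve every interval that contains three observations without affecting the limit law of $W_n$, whereas halving every interval that contains two removes all randomness.

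\subsection{Estimating the integral of a square density}

For $Y_r\equiv1$ and the kernels of Section~\ref{SecKernels}, the statistic $U_n$ estimates $\int g^2\,dx$, where $g$ is the density of $X_1$. Here the transition can be described for every $g$.

\begin{corollary}\label{CorDensity}
Let $g$ be continuous and strictly positive on $[0,1]^d$, let $Y_r\equiv1$, and let $K_n$ be a Haar, Fourier or convolution kernel with $k_n\gg n$. Then, for every $\theta>0$,
\[
\rho_n^*(\theta)\to\Lambda(\theta):=\sup\Bigl\{\frac{\int_Bg^2\,dx}{\int g^2\,dx}:\ \int_Bg\,dx\le\theta\Bigr\}.
\]
\end{corollary}

An optimal scheme resolves the pairs in the region where the density is highest, and leaves the other observations alone. For $d=1$ and smoothness $\beta<1/4$ the rate-optimal dimension is $k_n=n^{2/(1+4\beta)}$. Whatever the density, the estimator then becomes fully predictable at resolution $\frac{1-4\beta}{1+4\beta}\,n\log n$, and not at any smaller multiple of $n\log n$.

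\section{Kernels}\label{SecKernels}

Let $\X=[0,1]^d$, and suppose that $\mu_2$ and the Lebesgue density $g$ of $G$ lie between two positive constants. The standard kernels are dilations of a fixed \emph{profile}. By this we mean a symmetric function $\Phi$ on $\RR^d\times\RR^d$ with $\Phi(x+i,x'+i)=\Phi(x,x')$ for $i\in\ZZ^d$, for which
\[
\|\Phi\|_*^2=\int_{[0,1]^d}\int_{\RR^d}\Phi^2(x,x')\,dx'\,dx
\]
is positive and finite.

\begin{proposition}\label{PropKernels}
Suppose that, for a profile $\Phi$ and numbers $l_n\to\infty$,
\begin{equation}\label{EqProfile}
\int_\X\int_\X\bigl(K_n(x,x')-l_n^d\Phi(l_nx,l_nx')\bigr)^2dx\,dx'\ll l_n^d.
\end{equation}
Then $k_n$ is of exact order $l_n^d$ and the kernels $H_n$ are local.
\end{proposition}

The operators below are uniformly bounded on $L_2$ of Lebesgue measure, and hence on $L_2(G)$. Thus they satisfy (\ref{EqStanding}) if $l_n^d\gg n$, and Corollary~\ref{CorThreshold} applies if also $l_n^d\ll n^2$.

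\subsection{Wavelets}

For a bounded, compactly supported father wavelet $\varphi$ on $\RR^d$, the projection kernel at level $I$ equals $l^d\Phi(lx,lx')$, with $l=2^I$ and $\Phi(x,x')=\sum_{i\in\ZZ^d}\varphi(x-i)\varphi(x'-i)$. The Haar kernel corresponds to $\varphi=1_{[0,1)^d}$.

\subsection{Fourier basis}

On $[0,1]$ the Dirichlet kernel of odd dimension $l$ is $\sin(\pi lt)/\sin(\pi t)$, where $t=x-x'$. Its difference with $\sin(\pi lt)/(\pi t)$ is bounded by a multiple of $l\wedge(1-|t|)^{-1}$. For the profile $\sin(\pi t)/(\pi t)$ the left side of (\ref{EqProfile}) is therefore $O(\log l)$.

\subsection{Convolution}

For an even, bounded, integrable function $\phi$ on $\RR^d$ with integral one, the kernel with bandwidth $1/l$ is $l^d\phi(l(x-x'))$. It has the profile $\phi(x-x')$.

\section{Proofs of the main results}\label{SecProofs}

For a symmetric kernel $H$ put $S(H)=\sum_{r<s}H(Z_r,Z_s)$, and let $H^\circ(z,z')=H(z,z')-H1(z)-H1(z')+\iint H$ be its degenerate part. The map $H\mapsto H^\circ$ increases neither the $L_2$-norm nor the operator norm. We have
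\begin{equation}\label{EqVar}
\var S(H)=\tbinom n2\var H(Z_1,Z_2)+n(n-1)(n-2)\var H1(Z_1),
\end{equation}
and $\var S(H-H^\circ)\le n^3\|H1\|_P^2$. By (\ref{EqStanding}) it follows that
\begin{equation}\label{EqW}
\var S(H_n)\sim\tbinom n2k_n,\qquad
\E\Bigl(W_n-\frac{S(H_n^\circ)}{(\binom n2k_n)^{1/2}}\Bigr)^2\to0.
\end{equation}

A question to $Z_r$ replaces the current density $f_r$ by $f_r\kappa_i/\bar\kappa_i$ with probability $\bar\kappa_i=\int\kappa_if_r$, and leaves the other densities as they are. This suggests a definition. An \emph{alternating system} consists of nonnegative martingales $a_1,b_1,\ldots,a_n,b_n$ on a finite filtered probability space, all started at 1, such that at each step only one pair $(a_r,b_r)$ may change, with $r$ determined by the past. Products of these processes with distinct indices are again martingales. For almost every $(z,z')$ the successive values of $a_r=f_r(z)$ and $b_r=f_r(z')$ form an alternating system. When no time is mentioned, we refer to the final values.

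The theorems rest on four lemmas. The first is a normal approximation for independent variables that are not identically distributed. We write $\E_r$ for integration over $Z_r$ alone.

\begin{lemma}\label{LemStein}
Let $Z_1,\ldots,Z_n$ be independent and $V=\sum_s\xi_s+\sum_{r<s}\xi_{rs}$, where $\xi_s$ and $\xi_{rs}=\xi_{sr}$ are bounded functions of $Z_s$ and of $(Z_r,Z_s)$ that are centered in each argument. Put $\sigma^2=\var V$, $\eta_s=\sum_{r\ne s}\xi_{rs}$, $C_{ss'}=\sum_{r\ne s,s'}\E_r(\xi_{rs}\xi_{rs'})$, and
\[
\delta_1=\sum_s\E(\xi_s^4+\eta_s^4),\qquad\delta_2=\sum_{s\ne s'}\E C_{ss'}^2.
\]
Then, with a universal constant,
\[
\bigl|\E e^{itV}-e^{-t^2\sigma^2/2}\bigr|\lesssim t^2\bigl(\delta_1+\delta_2+\sigma^2\sqrt{\delta_2}\bigr)^{1/2}+|t|^3\sigma\sqrt{\delta_1}.
\]
\end{lemma}

The second lemma shows that a pair contributes to the explained variance only if one of its members has been located precisely. The third bounds the cost of doing this.

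\begin{lemma}\label{LemExplained}
If $0<u_n\le k_n/L_n^2$ and $u_n\wedge M(T_n)\lesssim nL_n$, then $\rho(T_n)\le\iint\chi_n\,d\pi_n+o(1)$, where
\[
\chi_n(z,z')=\frac1{n^2}\,\E\sum_{r\ne s}f_r(z)f_s(z')1\{f_r(z)\vee f_s(z')>u_n\}\le1.
\]
\end{lemma}

\begin{lemma}\label{LemMartingale}
For an alternating system with sums $a=\sum_ra_r$ and $b=\sum_rb_r$, and numbers $2n\le v<u$,
\[
\E\sum_{r\ne s}a_rb_s1\{a_r\vee b_s>u\}\le\frac{\E(a^2+b^2)+4nv}{2\log(u/v)}+\frac{24n^3}{v}.
\]
\end{lemma}

The fourth lemma provides the extremal schemes.

\begin{lemma}\label{LemScheme}
Let the kernels be local. Fix $\e,\vartheta\in(0,1)$ and a power of two $j\ge2$, and let $D_n$ be a union of blocks (for this $\e$) with $P(D_n)\le\vartheta$. There exist schemes with $M(T_n)\le(\vartheta j/(j-1)+o(1))nL_n$, and also partition trees with $M(T_n)\le(\vartheta/\log2+o(1))nL_n$, such that
\[
\sqrt{1-\rho(T_n)}\le\Bigl(1-\int_{D_n}w_n\Bigr)^{1/2}+2\sqrt\e+o(1).
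\]
\end{lemma}

\subsection{Proof of Theorem~\ref{ThmNormal}}

Choose $\e_n\to0$ so slowly that (\ref{EqLindeberg}) holds with $\e=\e_n$. Let $\bar H_n$ be the restriction of $H_n$ to the set where $H_n^2\le\e_nn^2k_n$ and $w_n(z)\vee w_n(z')\le\e_nn$. Then $\iint(H_n-\bar H_n)^2\ll k_n$, and hence also $\|\bar H_n\|^2\ll k_n$. The degenerate kernel $h=\bar H_n^\circ/(\binom n2k_n)^{1/2}$ satisfies
\begin{equation}\label{Eqh}
\iint h^2\lesssim n^{-2},\qquad \sup h^2+n\sup_z\int h^2(z,\cdot)+n^2\|h\|^2\to0,
\end{equation}
and $W_n-S(h)\to0$ in $L_2$, by (\ref{EqW}). Replacing $W_n$ by $S(h)$ changes the conditional law, mean and standard deviation by $o_P(1)$. Thus it suffices to prove the first assertion for $S(h)$.

Let $Q_1\times\cdots\times Q_n$ be the conditional law of the sample. We apply Lemma~\ref{LemStein} to the Hoeffding decomposition of $S(h)-\E(S(h)\mid T_n)$ under this law. The numbers $\sigma,\delta_1,\delta_2$ are now functions of $T_n$, and $\E\sigma^2\le1$. We show that $\E\delta_1$ and $\E\delta_2$ tend to zero.

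Put $h_{rs}=h(Z_r,Z_s)$ and $S_s=\sum_{r\ne s}h_{rs}$. Under the unconditional law the terms of $S_s$ are independent and centered given $Z_s$. Hence, by (\ref{Eqh}),
\begin{equation}\label{EqFourth}
\sum_s\E\Bigl(\sum_{r\ne s}h_{rs}^2\Bigr)^2\le\sum_s\E S_s^4\le n^2\iint h^4+3n^3\int\Bigl(\int h^2(z,\cdot)\Bigr)^2dP(z)\to0.
\end{equation}
Since $\xi_s=\E(S_s\mid T_n,Z_s)-\E(S_s\mid T_n)$ and $\xi_s+\eta_s=S_s-\E(S_s\mid T_n,(Z_r)_{r\ne s})$, Jensen's inequality gives $\E\delta_1\lesssim\sum_s\E S_s^4\to0$.

Let $\mathbf h$ be the self-adjoint operator on $\bigoplus_rL_2(Q_r)$ whose diagonal blocks vanish and whose other blocks have kernel $h$. Let $\Pi$ be the projection that centers every component. The blocks of $\Pi\mathbf h\Pi$ have the kernels $\xi_{rs}$, and the off-diagonal blocks of its square have the kernels $C_{ss'}$. A compression does not increase Schatten norms, so that
\[
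\delta_2\le\tr(\Pi\mathbf h\Pi)^4\le\tr\mathbf h^4
=\sum\int h(z_1,z_2)h(z_2,z_3)h(z_3,z_4)h(z_4,z_1)\prod_{i=1}^4dQ_{r_i}(z_i),
\]
where the sum is over $r_1\ne r_2\ne r_3\ne r_4\ne r_1$. A term with four distinct indices is a conditional expectation given $T_n$. Its mean is the same integral relative to $P^4$, which is at most $\|h\|^2\iint h^2\ll n^{-4}$. The terms with $r_1=r_3=s$ add up to the square Hilbert--Schmidt norm of the $s$th diagonal block of $\mathbf h^2$. This block is nonnegative definite, and so its norm is at most its trace $\sum_{r\ne s}\E(h_{rs}^2\mid T_n)$. By (\ref{EqFourth}) the sum of all terms with $r_1=r_3$ has mean $o(1)$. The same holds for $r_2=r_4$, and the terms that were counted twice are nonnegative. Hence $\E\delta_2\to0$.

The centered laws with variance below a given bound form a tight family. Lemma~\ref{LemStein} and L\'evy's continuity theorem therefore give the first assertion. For constant $T_n$ it shows that $W_n$ tends in law to $N(0,1)$.

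Let $\sigma_n^2=\var(W_n\mid T_n)$, so that $\E\sigma_n^2=1-\rho(T_n)$. If the conditional central limit theorem holds, then $\sigma_n^2\to1$ in probability by the first assertion, and $\rho(T_n)\to0$ by Fatou's lemma. Conversely, if $\rho(T_n)\to0$, then $\E(W_n\mid T_n)\to0$ in probability, whence $\E e^{-\sigma_n^2/2}=\E\cos W_n+o(1)\to e^{-1/2}$. Consequently
\[
\E\bigl[e^{-\sigma_n^2/2}-e^{-1/2}+\tfrac12e^{-1/2}(\sigma_n^2-1)\bigr]\to0.
\]
By strict convexity the expression in brackets is nonnegative, and bounded away from zero when $\sigma_n^2$ is outside a neighbourhood of 1. Thus $\sigma_n^2\to1$ in probability, which completes the proof.

\subsection{Proof of Proposition~\ref{PropOnePass}}

For a one-pass scheme the functions $f_r-1$ are martingale differences in $L_2(P)$. With $\psi_s=H_n^\circ\sum_{r<s}(f_r-1)$ we have $\E(S(H_n^\circ)\mid T_n)=\sum_{s\ge2}\int\psi_sf_s$. Because $\int\psi_s=0$, the terms of this sum are martingale differences as well, and
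\[
\E\Bigl(\int\psi_sf_s\Bigr)^2\le\E\int\psi_s^2f_s=\E\|\psi_s\|_P^2\le\|H_n\|^2\,nM(T_n).
\]
We sum over $s$, divide by $\binom n2k_n$, and use (\ref{EqW}).

\subsection{Proof of Theorem~\ref{ThmUpper}}

Put $m_n(z)=n^{-1}\sum_r\E f_r^2(z)$, so that $\int m_n=M(T_n)$ and $\E(\sum_rf_r(z))^2\le n^2+nm_n(z)$. For $u=u_n=k_n/L_n^2$ and $v=n\sqrt{L_n}$ we have $\log(u/v)\sim L_n$. Lemma~\ref{LemMartingale} gives, uniformly in almost all $(z,z')$,
\[
\chi_n(z,z')\le(1+o(1))\,\frac{m_n(z)+m_n(z')}{2nL_n}+O(L_n^{-1/2}).
\]
Let $\psi(z,z')=1\wedge\bigl(\lambda/(w_n(z)\vee w_n(z'))\bigr)$. As both marginals of $\pi_n$ have density $w_n$, the integrals of $\psi(z,z')m_n(z)$ and $\psi(z,z')m_n(z')$ relative to $\pi_n$ are at most $\lambda M(T_n)$. Since $\chi_n\le1-\psi+\psi\chi_n$, inequality (\ref{EqUpper}) follows from Lemma~\ref{LemExplained}. Finally, $1-\psi\le(1-\lambda/w_n(z))_++(1-\lambda/w_n(z'))_+$, and each term on the right has $\pi_n$-integral $\int(w_n-\lambda)_+$. For the last assertion take $\theta=0$ and let $\lambda\to\infty$.

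\subsection{Proof of Theorem~\ref{ThmLower}}

Fix $\vartheta<\theta\wedge1$, and $j$ so large that $\vartheta j/(j-1)<\theta$. Let $D_n$ consist of the $\lfloor\vartheta N\rfloor$ blocks over which $w_n$ has the largest integrals. Then $\int_{D_n}w_n\ge\vartheta-o(1)$. We apply Lemma~\ref{LemScheme}, and let $\e\downarrow0$ and $\vartheta\uparrow\theta\wedge1$. For partition trees we start from $\vartheta<(\theta\log2)\wedge1$.

\subsection{Proof of Lemma~\ref{LemStein}}

Put $\Delta_s=\xi_s+\eta_s$ and $\Delta_s'=\xi_s+\eta_s/2$. Then $V=\sum_s\Delta_s'$, $\E_s\Delta_s'=0$, and $V-\Delta_s$ does not depend on $Z_s$. The variable $\Gamma=\sum_s\Delta_s'\Delta_s$ has mean $\sigma^2$. The characteristic function $\varphi$ of $V$ satisfies $\varphi'(t)=i\sum_s\E\,\Delta_s'e^{itV}(1-e^{-it\Delta_s})$. A Taylor expansion yields
\[
|\varphi'(t)+t\sigma^2\varphi(t)|\le|t|\sqrt{\var\Gamma}+\tfrac12t^2\sum_s\E|\Delta_s'|\Delta_s^2.
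\]
Since $\sum_s\E(\Delta_s')^2\le\sigma^2$, the last sum is $\lesssim\sigma\sqrt{\delta_1}$. The lemma follows by integrating this differential inequality, once we have shown that $\var\Gamma\lesssim\delta_1+\delta_2+\sigma^2\sqrt{\delta_2}$.

By the Efron--Stein inequality \cite[Theorem~3.1]{BLM}, $\var\Gamma\le\sum_r\E(\Gamma-\Gamma_r)^2$ for any functions $\Gamma_r$ of the variables other than $Z_r$. We obtain $\Gamma_r$ from $\Gamma$ by setting $\xi_r$ and all $\xi_{rs}$ equal to zero. With $q_r=\sum_{s\ne r}\xi_{rs}^2$ and $\zeta_{sr}=\frac32\xi_s+\eta_s-\xi_{rs}$, this gives
\[
\Gamma-\Gamma_r=\Delta_r'\Delta_r+\tfrac12q_r+\sum_{s\ne r}\xi_{rs}\zeta_{sr}.
\]
Given $Z_r$ the terms of $\eta_r$ are independent and centered, so that $\E q_r^2\le\E\eta_r^4$. Hence the first two terms contribute $O(\delta_1)$ in total. We expand the square of the third. The diagonal terms contribute
\[
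\sum_{r\ne s}\E\,\xi_{rs}^2\zeta_{sr}^2\lesssim\sum_s\E\,q_s(\xi_s^2+\eta_s^2+q_s)\lesssim\delta_1.
\]
For distinct $r,s,s'$ put $c^r_{ss'}=\E_r(\xi_{rs}\xi_{rs'})$ and $D_{ss'}=(\frac32\xi_s+\xi_{ss'})(\frac32\xi_{s'}+\xi_{ss'})$. The product $\zeta_{sr}\zeta_{s'r}$ does not depend on $Z_r$, and its conditional mean given $(Z_s,Z_{s'})$ is $D_{ss'}+C_{ss'}-c^r_{ss'}$. Thus the off-diagonal terms contribute
\[
\sum_{s\ne s'}\sum_{r\ne s,s'}\E\,c^r_{ss'}(D_{ss'}+C_{ss'}-c^r_{ss'})\le\delta_2+\Bigl(\delta_2\sum_{s\ne s'}\E D_{ss'}^2\Bigr)^{1/2}.
\]
Here $\sum_{s\ne s'}\E D_{ss'}^2\lesssim\sigma^4+\sum_s\E(\xi_s^2q_s+q_s^2)\lesssim\sigma^4+\delta_1$, which gives the required bound.

\subsection{Proof of Lemma~\ref{LemExplained}}

We use that, for numbers $0\le x_r\le u$ and any $v>0$,
\begin{equation}\label{EqElementary}
\sum_rx_r\le u+v+\frac1v\sum_{r\ne t}x_rx_t.
\end{equation}
Indeed, if the left side exceeds $u+v$, then $\sum_{t\ne r}x_t>v$ for every $r$.

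Given $T_n$, let $R_{rs}$ be the orthogonal projection of $H_n(Z_r,Z_s)$, under the conditional law, onto the sums of a function of $Z_r$ and a function of $Z_s$. The differences $H_n(Z_r,Z_s)-R_{rs}$ are the second-order terms in the conditional Hoeffding decomposition of $S(H_n)$. Hence $\E\var(S(H_n)\mid T_n)\ge\sum_{r<s}(k_n-\E R_{rs}^2)$, and by (\ref{EqW})
\begin{equation}\label{EqRho}
\rho(T_n)\le\frac1{n^2k_n}\sum_{r\ne s}\E R_{rs}^2+o(1).
\end{equation}

Put $\uf_r=f_r1\{f_r\le u_n\}$. We split $H_n$ in its restrictions to the set $\{f_r(z)\vee f_s(z')>u_n\}$ and to the complement, which is a product set. The projection of the first part has no larger norm than this part itself. The square norm of the projection of the second part is at most the sum of the square norms of its two marginal conditional means, which is $\int(H_n\uf_s)^2\uf_r+\int(H_n\uf_r)^2\uf_s$. By Minkowski's inequality
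\[
\Bigl(\sum_{r\ne s}\E R_{rs}^2\Bigr)^{1/2}\le\Bigl(n^2k_n\iint\chi_n\,d\pi_n\Bigr)^{1/2}+\sqrt{2I_n},\qquad
I_n=\sum_s\E\int(H_n\uf_s)^2\sum_{r\ne s}\uf_r.
\]
We apply (\ref{EqElementary}) to the innermost sum, with $v=k_n/L_n^2\ge u_n$. For the constant term we use that $\sum_s\E\|H_n\uf_s\|_P^2\le\|H_n\|^2n(u_n\wedge M(T_n))$. For the double sum we use that $(H_n\uf_s)^2(z)\le\int H_n^2(z,\cdot)f_s$, and that $\E f_r(z)f_t(z)f_s(z')=1$ for distinct $r,s,t$. This gives
\[
\frac{I_n}{n^2k_n}\le\frac{2v\|H_n\|^2(u_n\wedge M(T_n))}{nk_n}+\frac nv\lesssim\frac1{L_n}+L_n^2e^{-L_n}\to0.
\]
Since $\E f_r(z)f_s(z')=1$, we have $\chi_n\le1$. The lemma now follows from (\ref{EqRho}).

\subsection{Proof of Lemma~\ref{LemMartingale}}

Put $c_r=a_r+b_r$ and $c=a+b$, and let $\tau$ be the first time that $c>v$. As $c$ starts at $2n$, we have $\tau\ge1$ and $\Pr(\tau<\infty)\le2n/v$. On $\{\tau=\infty\}$ the sum in the lemma vanishes. On $\{\tau<\infty\}$ let $q$ be the first index for which $c_q$ is maximal at time $\tau$.

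The terms with $r,s\ne q$ are bounded by $\sum c_rc_s$, summed over distinct $r,s\ne q$, and this is a martingale from time $\tau$ on. At time $\tau$ each such pair satisfies $c-c_r-c_s\ge c_q\ge c_r\vee c_s$, and hence $c-c_r-c_s\ge c/3>v/3$. At that time the sum is therefore at most $(3/v)\sum c_rc_sc_t$, summed over all triples of distinct indices. The triple sum is a nonnegative martingale that starts below $8n^3$. Thus these terms contribute at most $24n^3/v$.

The terms with $r=q$ add up to at most $\alpha\beta1\{\alpha\vee\beta>u\}$, for $(\alpha,\beta)=(a_q,b-b_q)$. The terms with $s=q$ satisfy the same bound with $(\alpha,\beta)=(a-a_q,b_q)$. In both cases $\alpha$ and $\beta$ never change at the same step. Consider
\[
\Psi(\alpha,\beta)=m^2-2\alpha\beta\log(m/v),\qquad m=\alpha\vee\beta\vee v.
\]
As a function of $\alpha$ this is linear up to the point $\beta\vee v$, where its slope jumps by $2(\beta\vee v-\beta)\ge0$. Beyond this point its second derivative is $2-2\beta/\alpha\ge0$. So $\Psi$ is convex in $\alpha$, and by symmetry in $\beta$. It follows that $\Psi(\alpha,\beta)$ is a submartingale from time $\tau$ on.

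One of $\alpha$ and $\beta$ did not change at step $\tau$, and hence is at most $v$ at time $\tau$. At that time $2\alpha\beta\log(m/v)\le2vm\log(m/v)\le m^2$, so that $\Psi\ge0$. The final value thus satisfies $\E\Psi(\alpha,\beta)1\{\tau<\infty\}\ge0$, which implies that
\[
2\log(u/v)\,\E\,\alpha\beta1\{\alpha\vee\beta>u,\ \tau<\infty\}\le\E(\alpha^2+\beta^2+v^2)1\{\tau<\infty\}.
\]
Summed over the two choices of $(\alpha,\beta)$, the right side is at most $\E(a^2+b^2)+4nv$.

\subsection{Proof of Lemma~\ref{LemScheme}}

Let $N_0$ be the power of two for which $\gamma=N/N_0$ lies in $[n\sqrt{L_n},2n\sqrt{L_n})$. Then $N_0\to\infty$ and $\log N_0\le L_n+O(1)$. We group the blocks of $D_n$ in \emph{active bins} of $N_0$ blocks, each of probability $1/\gamma$. The fewer than $N_0$ blocks that are left over, together with the complement of $D_n$, form one further bin $A_0$. First every observation is asked for its bin, which gives resolution at most $\gamma+1\ll nL_n$. After this we only treat the active bins that contain exactly two observations. Their expected number is at most $\binom n2\vartheta/\gamma$.

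In such a bin, with observations $Z_r$ and $Z_s$, we shall determine $\tilde H_n(Z_r,Z_s)$. Call the expected increase of $\int f_r^2+\int f_s^2$ the \emph{cost}. A cost of $2\gamma C$ per bin adds at most $\vartheta nC$ to the resolution. A single question to an observation with current density $f$ costs
\begin{equation}\label{EqCost}
\int f^2\sum_i\frac{(\kappa_i-\bar\kappa_i)^2}{\bar\kappa_i},
\end{equation}
which is at most $\|f\|_\infty$ times the number of possible answers.

\medskip\noindent\emph{The tree.} We halve the bin as long as the two observations stay together. If they reach a single block, then we ask for their cells. After $i$ halvings they are still together with probability $2^{-i}$, and the next halving costs $2^{i+1}\gamma$. The total cost is at most $2\gamma(\log_2N_0+J)$, as required.

\medskip\noindent\emph{The randomized scheme.} Put $p=1/j$ and $\phi_m=pN/m$. We maintain a set $\CC$ of $m$ candidate blocks with two properties.
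\begin{itemize}
\item[(a)] If $Z_r$ and $Z_s$ are in the same block, then this block belongs to $\CC$.
\item[(b)] Both $f_r$ and $f_s$ are equal to $\phi_m$ on $\CC$, and at most $\phi_m$ elsewhere.
\end{itemize}
By (b) each of the two observations is in $\CC$ with conditional probability $p$.

To start, we divide the bin in $j$ equal parts and ask $Z_s$ for its part. We divide this part in $j$ equal subparts. If $Z_r$ is in one of these, then it names this subpart, and otherwise it names one uniformly at random. The named subpart is $\CC$. Properties (a) and (b) hold with $m=m_0=N_0/j^2$, for which $\phi_{m_0}=j\gamma$. The cost so far is at most $2j\gamma$.

A round with $m\ge2$ candidates consists of two questions. First $Z_r$ names a candidate block, uniformly among those that do not contain it, and this block is removed from $\CC$. Each answer has probability $1/m$. The density $f_r$ becomes $\phi_{m-1}$ on the new $\CC$ and zero on the removed block, and is unchanged elsewhere. By (\ref{EqCost}) the cost is $p\phi_m/(m-1)$.

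Now $Z_s$ is in the new $\CC$ with probability $p'=p(m-1)/m$. If so, then it answers ``continue''. If not, then it answers ``stop'' with probability $1/(m(1-p'))$, and otherwise ``continue''. The answer ``stop'' has probability $1/m$. By (a) it implies that $\tilde H_n(Z_r,Z_s)=0$, and it ends the treatment of the bin. After ``continue'', properties (a) and (b) hold with $m-1$ instead of $m$. The sum over $i$ in (\ref{EqCost}) equals $1/(m-1)$ on the new $\CC$ and $(p'/(1-p'))^2/(m-1)$ off this set. So the second question costs at most
\[
\frac{\phi_m}{m-1}\Bigl(p'+\frac{(p')^2}{1-p'}\Bigr)\le\frac{p\phi_m}{(1-p)(m-1)}.
\]

If a single candidate remains, then each observation names its cell in this block, or answers that it lies elsewhere. By (a) this determines $\tilde H_n(Z_r,Z_s)$. The stage with $m$ candidates is reached with probability $m/m_0$, and $m\phi_m/m_0=j\gamma$. The total cost is therefore at most
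\[
2j\gamma+\sum_{m=2}^{m_0}\frac{2\gamma}{(1-p)(m-1)}+2(J+1)j\gamma\le2\gamma\Bigl(\frac{jL_n}{j-1}+O(1)\Bigr),
\]
as required.

\medskip\noindent\emph{The remaining variance.} For either scheme $S(\tilde H_n)$ is a sum of contributions $V_A$ of the initial bins $A$, and these are independent given $T_n$. If $A$ contains $N_A$ observations and was not treated, then these are conditionally a sample from $P(\cdot\mid A)$. By (\ref{EqVar}) and the bound $|\tilde H_n1|\le J^2$,
\[
\var(V_A\mid T_n)\le\frac{N_A(N_A-1)}{2P(A)^2}\iint_{A\times A}\tilde H_n^2+\frac{N_A(N_A-1)(N_A-2)}{P(A)^2}J^4.
\]
For an active bin the left side vanishes unless $N_A\ge3$, so that we may insert a factor $N_A-2$ in the first term. Taking expectations we find
\[
\E\var\bigl(S(\tilde H_n)\mid T_n\bigr)\le\binom n2\iint_{A_0\times A_0}\tilde H_n^2+\frac{n^3}{\gamma}\iint\tilde H_n^2+n^3J^4.
\]
The last two terms are $o(n^2k_n)$. By (\ref{EqLocal}) the first integral is at most $k_n((\int_{A_0}w_n)^{1/2}+\sqrt\e)^2$, where $\int_{A_0}w_n=1-\int_{D_n}w_n+o(1)$ by uniform integrability. Finally $\var S(H_n-\tilde H_n)\le\binom n2\e k_n+O(n^3)$, by (\ref{EqVar}). The lemma follows from the triangle inequality for the seminorm $V\mapsto(\E\var(V\mid T_n))^{1/2}$.

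\section{Proofs for Section~\ref{SecAppl}}\label{SecProofsAppl}

\begin{proof}[Proof of Corollary~\ref{CorBits}]
After a question with two answers, the new value of $\|f_r\|_\infty$ has conditional mean $\sum_i\|f_r\kappa_i\|_\infty\le2\|f_r\|_\infty$. If $\nu_r$ counts the questions to $Z_r$, then $2^{-\nu_r}\|f_r\|_\infty$ is thus a supermartingale. Hence $\E\int f_r^2\le\E\|f_r\|_\infty\le2^{\ell_n}$. Since $L_n\to\infty$, Theorems~\ref{ThmNormal} and~\ref{ThmUpper} give the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorTrees}]
(i) The resolution itself may be large, because the tree can zoom in on a few observations. We first show that these form a negligible part of the sample. The record $T_n$ is determined by the shape of the binary tree and the assignment of the observations to its leaves $A$, and it has probability $\prod_AP(A)^{N_A}$, for $N_A$ the leaf counts. There are at most $4^{\ell_n}\binom{n+\ell_n}{\ell_n}=e^{o(n)}$ choices for the shape and the counts. Given these, there are at most $\prod_A(n/N_A)^{N_A}$ assignments. The resulting bound on the entropy of $T_n$ can be written as
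\[
\E\sum_A\frac{N_A}n\log\frac{N_A/n}{P(A)}\le o(1).
\]
The leaves with $P(A)<1/n$ have total probability at most $\ell_n/n$. By Pinsker's inequality the expected fraction of the sample in these leaves tends to zero. This expected fraction equals $\int e_n$, for $e_n(z)=n^{-1}\sum_r\E f_r(z)1\{f_r(z)>n\}$. Because $e_n\le1$ and the $w_n$ are uniformly integrable, also $\int e_nw_n\to0$.

We apply Lemma~\ref{LemExplained} with $u_n=n$. Let $\tau_r$ and $\tau_s'$ be the first times that $a_r=f_r(z)$ and $b_s=f_s(z')$ exceed $n$. If $r\ne s$ and $a_r\vee b_s>n$, then $\tau_r<\tau_s'$ or $\tau_s'<\tau_r$. In the first case $b_s\le n$ at time $\tau_r$. By optional stopping at $\tau_r$ and (\ref{EqElementary}), for any $v>0$,
\[
\sum_{s\ne r}\E\,a_rb_s1\{\tau_r<\tau_s'\}\le(n+v)\,\E\,a_r1\{\tau_r<\infty\}+\frac{n^2}v.
\]
In a nonrandomized scheme $a_r$ increases until it drops to zero, so that $a_r1\{\tau_r<\infty\}=a_r1\{a_r>n\}$. Together with the symmetric bound this gives
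\[
\chi_n(z,z')\le(1+v/n)\bigl(e_n(z)+e_n(z')\bigr)+2n/v.
\]
For $v=Cn$ we obtain $\limsup\rho(T_n)\le2/C$, where $C$ is arbitrary.

(ii) Put $j=3\vee(d+1)$. Let $V_r$ be the smallest volume of a rectangle that contains $X_r$ and $j-1$ other points of the sample. The parent of the leaf $A_r$ is such a rectangle, whence $P(A_r)\gtrsim V_r$. The range $R$ of $j$ uniform variables has density $j(j-1)t^{j-2}(1-t)$, so that the density of $R^{j-1}$ is at most $j$. A product of $d$ independent uniform variables is smaller than $x\le1$ with probability $\lesssim x\log^{d-1}(e/x)$. By a union bound, for $t\ge2$,
\[
\Pr(1/V_r>t)\lesssim(n/t)^{j-1}(\log t)^{d-1}.
\]
For $t_0=n(\log n)^{(d-1)/(j-1)}$ the integral of the right side over $[t_0,\infty)$ is $O(t_0)$, as $j\ge3$. Thus $M(T_n)\lesssim t_0\ll nL_n$, and Theorem~\ref{ThmUpper} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorDensity}]
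Extend $g$ by zero outside the cube, and put $w=g/\int g^2\,dx$. By (\ref{EqProfile}), up to an error that is $o(1)$ in $L_1(G)$,
\[
l_n^{-d}k_nw_n(x)=\int\Phi^2(l_nx,l_nx+t)\,g(x+t/l_n)\,dt.
\]
For the three kernels $\Phi^2(x,x+t)$ is bounded by an integrable function of $t$, and its integral over $t$ does not depend on $x$. By dominated convergence $w_n\to w$ in $L_1(G)$. The same bound shows that $x-x'\to0$ in $\pi_n$-probability. As the marginal densities $w_n$ are uniformly integrable and $w$ is uniformly continuous, both $w_n(x)-w(x)$ and $w_n(x')-w(x)$ tend to zero in $\pi_n$-probability. Thus (\ref{EqUpper}) gives, for every $\lambda>0$,
\[
\limsup\rho_n^*(\theta)\le\lambda\theta+\int(w-\lambda)_+\,dG.
\]
For $\theta<1$ choose $\lambda$ and a set $B$ with $\{w>\lambda\}\subset B\subset\{w\ge\lambda\}$ and $G(B)=\theta$. Then the right side equals $\int_Bw\,dG\le\Lambda(\theta)$. For $\theta\ge1$ we have $\Lambda(\theta)=1$, and the upper bound is trivial.

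The blocks constructed in the appendix have diameters that tend to zero uniformly. Hence any set $B$ with $G(B)<\vartheta<\theta\wedge1$ is approximated in $G$-measure by unions of blocks $D_n$. Lemma~\ref{LemScheme}, with $j$ large and $\e\downarrow0$, shows that $\liminf\rho_n^*(\theta)\ge\int_Bw\,dG$. The supremum of the right side over such sets $B$ is $\Lambda(\theta)$.
\end{proof}

\section{Appendix: proofs for Section~\ref{SecKernels}}

\begin{proof}[Proof of Proposition~\ref{PropKernels}]
Write $l=l_n$. By periodicity, every profile satisfies
\[
\int_\X\int_\X l^{2d}\Phi^2(lx,lx')\,dx\,dx'=\int_{[0,l]^d}\int_{[0,l]^d}\Phi^2(x,x')\,dx\,dx'\sim l^d\|\Phi\|_*^2.
\]
With the bounds on $g$ and $\mu_2$ this gives the order of $k_n$. We construct $\tilde H_n$ by four modifications. Each changes $H_n$ in square $L_2$-norm by an arbitrarily small multiple of $l^d$, for large $n$.

First we replace $K_n$ by $l^d\Phi_1(lx,lx')$, where $\Phi_1$ is a continuous profile that vanishes for $|x-x'|>R$, for some $R$, and has $\|\Phi-\Phi_1\|_*$ small. Such profiles exist, because the continuous functions with compact support are dense in $L_2$ of the quotient of $\RR^d\times\RR^d$ by the diagonal action of $\ZZ^d$. The error is controlled by (\ref{EqProfile}) and the preceding display, applied to $\Phi-\Phi_1$. The function $\Phi_1$ is bounded and uniformly continuous.

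Second we replace $y$ by $\tilde y(y)$, for a function $\tilde y$ with finitely many values, $|\tilde y(y)|\le|y|$, and $\E(Y_1-\tilde y(Y_1))^2$ small. Since $\sup_x\int l^{2d}\Phi_1^2(lx,lx')\,dx'\lesssim l^d$ and $\mu_2$ is bounded, the error is at most a multiple of $l^d\,\E(Y_1-\tilde y(Y_1))^2$.

Third, for a large integer $b$ and $\nu=\lfloor l/b\rfloor$, we cut $\X$ along the first coordinate in $\nu$ slabs of equal $G$-measure, each slab along the second coordinate in $\nu$ parts of equal measure, and so on. This gives $N=\nu^d$ rectangles of equal probability, with sides of exact order $b/l$. Their products with $\RR$ are the blocks. We set the kernel equal to zero for arguments in different blocks. This only affects points $x$ within distance $R/l$ of the boundary of their rectangle, a set of volume $O(1/b)$. Hence the error is $O(l^d/b)$.

Fourth we divide each side of a rectangle in $b^2$ equal parts, and move $x$ and $x'$ to the centers of their subrectangles. The arguments of $\Phi_1$ move by $O(1/b)$. By uniform continuity the kernel changes by at most $l^d\omega(b)$, where $\omega(b)\to0$ as $b\to\infty$, and it changes only where $|x-x'|\lesssim1/l$. The error is $O(l^d\omega(b)^2)$.

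The cells are the products of the subrectangles and the level sets of $\tilde y$. Their number per block does not depend on $n$, the number of blocks is of exact order $k_n$, and the final kernel is bounded by a multiple of $k_n$.
\end{proof}

\end{document}
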